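# A DOUBLY LOGARITHMIC MONOTONE NEWTON THEOREM FOR POLYNOMIAL SYSTEMS OF FIXED DEGREE

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** Polynomial systems $Fy=0$ of fixed degree in $n$ unknowns are studied on an order interval where $F$ is order convex, has a nonsingular M-matrix as Jacobian, and changes sign between the endpoints; $F'$ need not be isotone. It is proved that Newton steps, combined with extrapolation and accurate partial elimination, reduce the error by the factor $2^{-2^k}$ in $\mathrm{poly}(n)\,k$ exact arithmetic operations. The error is measured in a weighted maximum norm adapted to the Jacobian at the root. The bound is global, independent of the coefficients, and of optimal order in $k$. If singular M-matrices are admitted, the same bound holds for the normalized residual.

## 1. INTRODUCTION.

The monotone Newton theorem (See [9]) guarantees convergence from any upper starting point when $F$ is order convex and its Jacobian is a nonsingular M-matrix. Its guarantee of speed is only local, because the constant in the quadratic estimate involves the inverse Jacobian. Near an almost singular root, $2^k$ correct digits may take $2^k$ steps instead of $k$.

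Abdel Masih and Milaszewicz [1] showed, for isotone $F'$, that accurate partial elimination improves the simplified Newton iterates; *accurate* means that each unknown is eliminated with the equation of the same index. Their comparison leaves open which unknowns should be eliminated, and how much work can be saved.

Partial answers to slow convergence are known. Lengthened Newton steps (See [6], [7]) and deflation (See [8]) accelerate convergence locally at singular roots. Renegar obtained the optimal dependence $\log\log(1/\epsilon)$ on the accuracy $\epsilon$ for one polynomial [10], and for systems at a cost exponential in $n$ [11]. For systems $x=P(x)$ with nonnegative coefficients, Newton's method may need exponentially many steps in $n$ (See [3], [12]). For their probabilistic subclass, after preprocessing, it becomes quadratic after a number of steps linear in the input length [4]. The results for $x=P(x)$ rely on the monotonicity of $P'$.

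Our purpose is to prove that, for polynomial systems of fixed degree satisfying the hypotheses of the monotone Newton theorem, a suitable choice of the eliminated unknowns yields $2^k$ digits in $\mathrm{poly}(n)\,k$ operations (Theorem 3.5). The digits are counted in a weighted maximum norm; in the ordinary maximum norm, the condition number enters only through its double logarithm. Neither isotonicity of $F'$ nor signs of the coefficients are assumed. Operations are exact, and the degree of the polynomial in $n$ depends on that of $F$. No claim is made about bit complexity or rounding errors.

## 2. NEWTON ITERATIONS FOR ORDER CONVEX POLYNOMIAL SYSTEMS.

Fix $D\ge2$, and let $F=(f_i):\mathbb R^n\to\mathbb R^n$ be polynomial of degree at most $D$. Inequalities, products, absolute values and minima of vectors are taken componentwise. The maximum norm is $\|\cdot\|$, the indicator vector of $S$ is $\mathbf 1_S$, and $\langle x,y\rangle:=\{z:x\le z\le y\}$. The map $F$ is *order convex* on $\langle x^0,y^0\rangle$ if it is convex on each segment with comparable endpoints there. For comparable $y,z$ we then have

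$$Fz\ge Fy+F'(y)(z-y).\tag{2.1}$$

**THEOREM 2.1.** *Let $F$ be order convex and $F'$ a nonsingular M-matrix on $\langle x^0,y^0\rangle$, with $Fx^0\le0\le Fy^0$. Then $F$ has exactly one root $y^*$ there, and the Newton iterates starting at $y^0$ decrease to it.*

PROOF: See [9], Section 13.3.

We assume from now on only the following consequences of these hypotheses.

**(H1)** On $\langle x^0,y^0\rangle$, $F$ is order convex and $\partial_jf_i\le0$ for $i\ne j$.

**(H2)** $Fy^0\ge0$, there is a root $y^*\in\langle x^0,y^0\rangle$, and $F'$ is a nonsingular M-matrix on $\langle y^*,y^0\rangle$.

An *operation* is an arithmetic operation on, or a comparison of, real numbers. **The symbols $\lesssim$ and $O(\cdot)$ hide factors of at most $(2n)^c$, with $c$ depending only on $D$.**

Some standard facts will be used freely. If $B$ is a nonsingular M-matrix, so is each principal submatrix $B_{SS}$, and $0\le(B_{SS})^{-1}\le(B^{-1})_{SS}$. The *comparison principle* says that $(Bx)_S\ge0$ and $x\ge0$ off $S$ imply $x\ge0$. If also $B\mathbf 1\ge0$, then $(B^{-1})_{jk}\le(B^{-1})_{kk}$ and $(B^{-1})_{kk}(B\mathbf 1)_k\le1$.

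A polynomial $\sum_{p\le D}c_pt^p$ bounded by $1$ on $[0,T]$ has $|c_p|\lesssim T^{-p}$. A polynomial map of degree at most $D$ between normed spaces, bounded by $1$ on the unit ball, is $O(1)$, together with its first two derivatives, on balls of radius $O(1)$.

For a matrix $B$ with nonpositive off-diagonal entries and $B\mathbf 1\ge0$, put $\Gamma_B(x)_k:=\sum_{j\ne k}|B_{kj}|(x_j-x_k)^2$. Expanding the squares gives the familiar identity for Markov generators,

$$\Gamma_B(x)=2x\,(Bx)-B(x^2)-(B\mathbf 1)x^2\le 2x\,(Bx)-B(x^2).\tag{2.2}$$

Call $y$ an *upper point* if $y\in\langle y^*,y^0\rangle$ and $Fy\ge0$. Let $d^S(y)$ be the vector $(F'(y)_{SS})^{-1}(Fy)_S$, extended by zero, and let $d(y):=F'(y)^{-1}Fy$.

**LEMMA 2.2.** *(i) The minimum of two upper points is an upper point.*

*(ii) If $y$ is an upper point and $u=y-y^*$, then $F'(y)u\ge Fy$ and $0\le d^S(y)\le d(y)\le u$, and $y-d(y)$ is an upper point.*

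*(iii) A point $z\in\langle x^0,y^0\rangle$ is an upper point if and only if $Fz\ge0$ and $F'(z)$ is a nonsingular M-matrix.*

PROOF: Part (i) follows from the signs in (H1), and (ii) from (2.1) and the comparison principle. For sufficiency in (iii), let $S:=\{j:z_j<y_j^*\}$ and $x:=\max(z,y^*)$. Then $0\ge(Fx)_S\ge F'(z)_{SS}(y^*-z)_S$, so $S$ is empty.

The next lemma takes the place of isotonicity.

**LEMMA 2.3.** *Let $N$ be a polynomial of degree at most $D$ in the variables $x_j$, $j\in S$, nonnegative on $[0,1]^S$. Let $k\in S$ and $s,a_j\ge0$. Suppose that*

$$N(x)\le s+\sum_ja_j|x_j-x_k|$$

*for all $x\in[0,1]^S$ with $x_k=\max_jx_j$, or else for all those with $x_k=\min_jx_j$. Then, with a constant $C_1\lesssim1$,*

$$|N(x)|\le C_1\Big(s+\sum_ja_j(x_j-x_k)^2\Big)\qquad\text{on }[-1,1]^S.$$

PROOF: We may suppose $s>0$. Expand $N$ in $t:=x_k-\frac12$ and $\xi_j:=x_j-x_k$, $j\ne k$. There are $O(1)$ monomials, so it suffices to bound each of them.

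Let $V$ index the $\xi_j$ occurring in a given monomial, and let $N_V$ be obtained from $N$ by setting the other $\xi_j$ to zero. It has at most $D+1$ variables, and it is bounded by $s+\sum_Va_j$ on a fixed set with nonempty interior. Hence its coefficients are $O(s_V)$, where $s_V:=s+\max_Va_j$ and $s_\emptyset:=s$. This settles the case $V=\emptyset$.

Otherwise choose $j\in V$ with $a_j$ largest. If $\xi_j^2$ divides the monomial, the bound follows at once. If not, put $V':=V\setminus\{j\}$ and write

$$N_V=N_{V'}+P_1\xi_j+P_2\xi_j^2,$$

with $P_1$ independent of $\xi_j$. Where all variables have modulus at most $\frac14$, we have $N_V\ge0$, $|N_{V'}|\lesssim s_{V'}$ and $|P_2|\lesssim s_V$. Taking $\xi_j=\pm\frac14\sqrt{s_{V'}/s_V}$ shows that $P_1$, and hence each of its coefficients, is $O(\sqrt{s_Vs_{V'}})$.

Our term is therefore $O(s_V\xi_j^2+s)$ if $V'=\emptyset$. Otherwise it is $O(s_V\xi_j^2+s_{V'}\xi_l^2)$, where $l\in V'$ has the largest $a_l$. Both bounds have the required form.

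Set $A:=F'(y^*)$. Fix $v>0$ with $Av\ge0$, for instance $v=A^{-1}\mathbf 1$, and put $\|u\|_v:=\max_j|u_j|/v_j$.

**THEOREM 2.4.** *There is $K\lesssim1$, depending only on $n$ and $D$, such that $K$ Newton steps from any upper point reduce $\|y-y^*\|_v$ at least by one half.*

PROOF: Let $\lambda$ be the initial error. Let $y$ be an iterate for which $u:=y-y^*$ satisfies $\|u\|_v>\lambda/2$, and let $S:=\{j:u_j>\lambda v_j/4\}$. We show that $d(y)_j>\eta u_j$ for some $j\in S$, where $1/\eta\lesssim1$. This can happen only $O(1)$ times for each $j$, which proves the theorem.

Put $B:=F'(y)\,\mathrm{diag}(u)$, so that $B\mathbf 1\ge0$, and

$$N(x):=F(y-xu)-Fy+Bx.$$

By (2.1), $N\ge0$ on $[0,1]^n$. If $x_k$ is the largest coordinate of $x$, then $f_k(y-xu)\le f_k(y-x_ku)\le f_k(y)$, by (H1) and $f_k(y^*)=0\le f_k(y)$. Thus $N_k(x)\le(Bx)_k$ for such $x$, and Lemma 2.3 gives $N(x)\le C_1(B\mathbf 1+\Gamma_B(x))$ on the cube.

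Let $H:=(B_{SS})^{-1}$, and let $X$ consist of the vectors $x\le\mathbf 1$ supported on $S$ with $(Bx)_S\ge0$. For $x\in X$, (2.2) gives $0\le HN_S(x)\le3C_1\mathbf 1$. Since $N$ vanishes to second order at $0$, we get $HN_S(tx)\le C_2t^2\mathbf 1$ for $0\le t\le1$, with $1\le C_2\lesssim1$.

Take $\eta:=1/(4C_2)$, and suppose that $d(y)\le\eta u$ on $S$. Then $H(Fy)_S\le\eta\mathbf 1$, and $x\mapsto H(Fy+N(x))_S$ maps the compact convex set $2\eta X$ into itself. For a fixed point $x$, the vector $z:=u-xu\ge u/2$ satisfies $(Az)_S\le F(y^*+z)_S=0$. The comparison principle gives $z\le\lambda v/4$, contradicting $\|u\|_v>\lambda/2$.

**REMARK 2.5.** The use of such weights comes from [3], where it is shown that a single Newton step halves the error for quadratic systems $x=P(x)$ with nonnegative coefficients.

## 3. ELIMINATION AND EXTRAPOLATED NEWTON ITERATIONS.

For an upper point $y$ and $0<\mu\le\frac12$, define $\Phi_\mu y$ as follows:

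$$
\begin{aligned}
&W:=F'(y)^{-1},\qquad \hat y:=y\\
&\text{For } i=1,\dots,n\\
&\qquad S:=\{j:\ W_{ij}W_{ji}\ge(1-\tfrac1{2D})W_{ii}W_{jj}\},\qquad E:=S\setminus\{i\},\qquad d:=d^S(y)\\
&\qquad h:=\text{the vector supported on } S \text{ with } h_i=1,\ (F'(y)h)_E=0\\
&\qquad\text{For } m=2,\dots,D\\
&\qquad\qquad z:=y-d-\big(m(1-\mu)-1\big)d_i\,h\\
&\qquad\qquad z':=z-d^E(z)\\
&\qquad\qquad\text{if } z' \text{ is defined and is an upper point, } \hat y:=\min(\hat y,z')\\
&\Phi_\mu y:=\hat y-d(\hat y)
\end{aligned}\tag{3.1}
$$

The unknown $y_i$ takes a slightly shortened Schröder step for a root of multiplicity $m$. The unknowns in $E$ are then accurately eliminated, up to the error of one Newton step. By Lemma 2.2, the test needs no knowledge of $y^*$, and $\Phi_\mu y\le y$ is an upper point. The whole step takes $O(1)$ operations.

We shall see that (3.1) converges superlinearly except near polynomially many sizes of the error, where Theorem 2.4 applies. A division of this kind occurs in the interior point method of Vavasis and Ye [13].

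Step (3.1) commutes with translations and positive diagonal scalings, so for the analysis we take $y^*=0$ and $v=\mathbf 1$. Put $b:=y^0$ and $R(u):=Fu-Au$; thus $A\mathbf 1\ge0$, and $R\ge0$ on $\langle0,b\rangle$. Given $S$, write vectors as $(x,w)$ with $x\in\mathbb R^S$, and put $c(w):=-A_{SS^c}w$. For $w\ge0$,

$$0\le c(w)\le\|w\|\,A_{SS}\mathbf 1.\tag{3.2}$$

**LEMMA 3.1.** *Let $T>0$, $0\le(T\mathbf 1,w)\le b$ and $\theta:=1/(4D^2)$. Then*

$$|R_S(x,w)|\le C_1\big(R_S(T\mathbf 1_S)+c(w)+\Gamma_{A_{SS}}(x)/T\big)\quad\text{for }\|x\|\le T,\tag{3.3}$$

$$R_S(\theta T\mathbf 1_S)-c(w)\le R_S(T\mathbf 1,w)\le R_S(T\mathbf 1_S)+c(w).\tag{3.4}$$

PROOF: If $x\in[0,T]^S$ has $x_k$ as its smallest coordinate, then $f_k(x,w)\le f_k(x_k\mathbf 1_S)$. Also, $R$ is nondecreasing along rays from $0$, by convexity. Hence

$$R_k(x,w)\le R_k(T\mathbf 1_S)+c_k(w)+\sum_{j\in S}|A_{kj}|(x_j-x_k).$$

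This gives the right half of (3.4), and (3.3) by Lemma 2.3.

On $[0,1]$, the polynomial $p(s):=R_k(\theta T\mathbf 1,sw)$ consequently lies between $0$ and $p(0)+c_k(w)$. Markov's inequality $\max|p'|\le2D^2\max|p|$ gives $2p(\theta)\ge p(0)-c_k(w)$. Convexity gives $p(\theta)\le\theta R_k(T\mathbf 1,w)$, and the left half of (3.4) follows.

For each nonempty set of the form $I=\{j:b_j\ge s\}$, $s>0$, define

$$\rho(t):=R_I(t\mathbf 1_I)/t,\qquad M(t):=A_{II}+\mathrm{diag}\,\rho(t),\qquad G(t):=M(t)^{-1}.$$

The $\rho_k$ are polynomials which vanish at $0$ and are nondecreasing on $[0,\min_Ib_j]$. On that interval $M(t)$ is a nonsingular M-matrix with $M(t)\mathbf 1\ge0$.

List the following polynomials, omitting those that vanish identically: the $\rho_k$, $\det M$, the minors of $M$ of order $|I|-1$, and its principal minors of order $|I|-2$. The *breakpoints* are the moduli of their nonzero complex zeros, for all such $I$, together with the positive $b_j$. Their number is at most a constant times $Dn^4$.

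In the next three lemmas we put

$$\varepsilon:=\mu^{3D},\qquad\delta:=\varepsilon^D,\qquad I:=\{j:b_j\ge1\}.$$

We assume in them that **no breakpoint lies in $[\mu\delta,1/(\mu\delta)]$**, and that $\mu\le\mu_*$, where $1/\mu_*\lesssim1$ is sufficiently large. Thus $b_j>1/\delta$ on $I$, and $b_j<\delta$ off $I$.

Factoring a listed polynomial shows that it equals $a\,t^\nu(1+O(\mu))$ on $[\delta,1/\delta]$, where $\nu$ counts its zeros of modulus less than $1$. Products and quotients of a bounded number of listed polynomials have the same form; we call $\nu$ the *exponent*. Each nonzero $\rho_k$ has exponent at least $1$. Moreover,

$$0\le g\le1\text{ on }[\delta,1/\delta]\text{ and } g\text{ has nonzero exponent}\quad\Longrightarrow\quad g(1)\lesssim\delta.\tag{3.5}$$

Since $G_{ii}$ is nonincreasing, its exponent is $1-m$ for some integer $m\ge1$. Call $i\in I$ *slow* if $m\ge2$, and let $U$ be the set of the other indices of $I$. The classes constructed below resemble the cycles of Freidlin and Wentzell [5].

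**LEMMA 3.2.** *We have $(A_{UU})^{-1}\rho_U(t)\le\mathbf 1$ for $1\le t\le\mu^{-4}$. The slow indices can be partitioned into classes with the following properties. Let $i$ lie in the class $S$, let $E:=S\setminus\{i\}$, let $\ell^T$ be row $i$ of $(M(1)_{SS})^{-1}$, and put $|f|_\ell:=\sum_k\ell_k|f_k|$. Then:*

*(i) $\ell>0$ and $\ell^TA_{SS}\mathbf 1\lesssim\delta$.*

*(ii) $\|\xi\|\lesssim\delta\,|A_{EE}\xi|_\ell$ for all $\xi\in\mathbb R^E$.*

*(iii) $m\le D$, and $\beta(t):=\ell^TR_S(t\mathbf 1_I)$ satisfies $\beta(t)\lesssim t^m+\delta$ on $[0,1/\delta]$ and $\beta(t)=t^m+O(\delta)$ on $[0,1]$.*

PROOF: For $k\in I$ and $t\in[\delta,1/\delta]$,

$$G_{kk}(t)\big(\rho_k(t)+(A_{II}\mathbf 1)_k\big)\le1.\tag{3.6}$$

If $k\in U$, then $G_{kk}\rho_k$ vanishes or has positive exponent, so it is $O(\delta t)$. Thus $(M(t)_{UU})^{-1}\rho_U(t)\le\frac12\mathbf 1$ for $1\le t\le\mu^{-4}$. The vector $x:=(A_{UU})^{-1}\rho_U$ satisfies $M_{UU}x=\rho_U(\mathbf 1+x)$, whence $\|x\|\le1$.

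Now let $i$ be slow and $j\in I\setminus\{i\}$. Write the Schur complement of $M(t)$ on $\{i,j\}$ as

$$\begin{pmatrix}p&-\alpha\\-\alpha'&p'\end{pmatrix}.$$

Here $p,p'$ are nondecreasing in $t$, and $\alpha,\alpha'\ge0$ are nonincreasing. All four are zero or quotients of listed polynomials, up to sign. Put

$$g_{ij}:=G_{ij}/G_{jj}=\alpha/p\le1,\qquad \omega:=1-g_{ij}g_{ji}=\frac1{p\,G_{ii}}=\frac1{p'G_{jj}}.$$

Suppose that $g_{ij}$ is nonzero with exponent $0$. By monotonicity, $\alpha$ and $p$ both have exponent $0$. So $\omega$ has exponent $m-1$, and $\omega(1)\lesssim\delta$. Hence $g_{ij}(1)$ and $g_{ji}(1)$ are $1-O(\delta)$. By (3.5), $g_{ji}$ has exponent $0$; therefore so has $p'$, and $G_{jj}$ has exponent $1-m$. In every other case, $g_{ij}(1)\lesssim\delta$.

Let $S$ consist of $i$ and the $j$ for which $g_{ij}$ is nonzero with exponent $0$. This relation between slow indices is symmetric, as just shown. It is transitive because $g_{ik}\ge g_{ij}g_{jk}$, by the comparison principle.

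Now take $t=1$. The vector $\sum_{j\in I\setminus S}g_{\cdot j}$ is annihilated by the rows $S$ of $M$, and is at least $1$ on $I\setminus S$. Therefore

$$\pi:=\ell^T|A_{S,I\setminus S}|\mathbf 1\le\sum_{j\in I\setminus S}g_{ij}\lesssim\delta.$$

For $k\in S$ we have $g_{ik}G_{kk}=G_{ik}\le\ell_k+\pi G_{kk}$, so that

$$G_{kk}(1)/2\le\ell_k\le G_{kk}(1).\tag{3.7}$$

By (3.5) and (3.6), $G_{kk}(1)(A_{II}\mathbf 1)_k\lesssim\delta$ on $S$. With the bound on $\pi$, this proves (i).

For $j,k\in E$, with $p'$ and $\omega$ referring to the pair $i,k$,

$$((M_{EE})^{-1})_{jk}\le((M_{EE})^{-1})_{kk}\le1/p'=\omega G_{kk}\lesssim\delta\ell_k.$$

Also $\ell^TM_{SS}\mathbf 1=1$, so $\beta(1)=\ell^T\rho_S(1)$ lies between $1-O(\delta)$ and $1$. Thus $\|\xi\|\lesssim\delta(|A_{EE}\xi|_\ell+\|\xi\|)$, which gives (ii).

Finally, (3.6) and (3.7) give $\ell_k\rho_k(t)\lesssim t^{m-1}$, and so $\beta(t)\lesssim t^m$, on $[\delta,1/\delta]$. As $\beta$ is nondecreasing, it is $O(\delta^m)$ on $[0,\delta]$ and $O(\delta^{-m})$ on $[0,1/\delta]$. Hence all its coefficients, except that of $t^m$, are $O(\delta)$. Since $\beta(1)=1-O(\delta)$, (iii) follows.

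**LEMMA 3.3.** *Apply (3.1) to an upper point $u\le\mathbf 1$. Then $\hat y_i\le2\mu$ for every slow index $i$.*

PROOF: Let $S,E,\ell,m$ be as in Lemma 3.2, and put $B:=A_{SS}$ and $\sigma:=u_i$. Freeze the coordinates outside $S$ at $w:=u_{S^c}$, and write

$$F_S(x,w)=Bx+P(x),\qquad P(x)=R_S(x,w)-c(w),\qquad J(x):=B+P'(x).$$

*(a) The scalar equation.* Let $\varphi(t):=\ell^TR_S(t\mathbf 1,w)$ and $\varphi_0(t):=\ell^TR_S(t\mathbf 1_S)$. Use (3.4) twice, first with a multiple of $\mathbf 1_{I\setminus S}$ as outer vector, and then with $w$. By (3.2) and Lemma 3.2(i), for $0\le t\le1/\varepsilon$,

$$\beta(t)-O(\delta t)\le\varphi_0(t)\le\beta(t/\theta)+O(\delta t),$$

$$\varphi_0(\theta t)-O(\delta)\le\varphi(t)\le\varphi_0(t)+O(\delta).$$

So the nonnegative function $\varphi$ is $O(\varepsilon^m)$ on $[0,\varepsilon]$ and $O(\varepsilon^{-m})$ on $[0,1/\varepsilon]$, while $\varphi(1)\ge\theta^m-O(\delta)$. The coefficient $q$ of $t^m$ in $\varphi$ therefore satisfies $\theta^D/2\le q\lesssim1$, and the other coefficients are $O(\varepsilon)$.

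*(b) An energy norm.* On $\mathbb R^S$, put $[x]:=\|x\|+(\ell^T\Gamma_B(x))^{1/2}$. Write $x=x_i\mathbf 1+\xi$, and regard $\xi$ also as a vector on $E$. By the definition of $\ell$,

$$\ell^TBx=x_i-\ell^T(\rho_S(1)x)=O(\delta|x_i|+\|\xi\|).\tag{3.8}$$

The first equality and (2.2) give

$$\ell^T\Gamma_B(x)=\ell^T\Gamma_B(\xi)\le2\|\xi\|\,|A_{EE}\xi|_\ell+\|\xi\|^2.\tag{3.9}$$

With Lemma 3.2(ii) and $\delta\le\varepsilon^2$, this yields

$$[\xi]\lesssim\varepsilon\,|A_{EE}\xi|_\ell.\tag{3.10}$$

By (3.3) and (a), for $1\le T\le1/\varepsilon$ and $\|x\|\le T$,

$$|P(x)|_\ell\le O(T^D)+C_1\ell^T\Gamma_B(x)/T.\tag{3.11}$$

Taking $T=1$, we see that $P$, as a map from the norm $[\cdot]$ to the norm $|\cdot|_\ell$, is $O(1)$ with its first two derivatives on balls of radius $O(1)$.

Call $x$ *flat* if $|x_i|\lesssim1$ and $[x-x_i\mathbf 1]\lesssim\varepsilon$. For flat $z$ and $x$, (a) and (3.8) give

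$$\ell^TF_S(z,w)=qz_i^m+O(\varepsilon),\qquad\ell^TJ(z)x=mqz_i^{m-1}x_i+O(\varepsilon).\tag{3.12}$$

For flat $z$ and arbitrary $x$, we have $|A_{EE}\xi|_\ell\le|(J(z)x)_E|_\ell+O(|x_i|+[\xi])$. Hence (3.10) gives

$$[x-x_i\mathbf 1]\lesssim\varepsilon\big(|x_i|+|(J(z)x)_E|_\ell\big).\tag{3.13}$$

*(c) The vector $u_S$ is flat.* Let $\xi:=u_S-\sigma\mathbf 1$ and $X:=|A_{EE}\xi|_\ell$. Since $Fu\ge0$, (3.8) gives $|(Fu)_S|_\ell\le1+|P(u_S)|_\ell$, and so $X\le2+2|P(u_S)|_\ell$.

We may suppose $C_1\ge1$. Since $\|\xi\|\le1$, (3.9) and (3.11) with $T=8C_1$ give $|P(u_S)|_\ell\le O(1)+X/4$. Thus $X\lesssim1$ and $|(Fu)_S|_\ell\lesssim1$, and $u_S$ is flat by (3.10).

*(d) The algorithm finds $S$.* We may assume $\sigma\ge\mu$. Form $d$ and $h$ as in (3.1), using the class $S$. Since $0\le d\le u$, both are flat by (3.13). Applying (3.12) to $J(u_S)d=(Fu)_S$, we get

$$d_i/\sigma=1/m+O(\mu^{2D}).\tag{3.14}$$

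For $j\in S$, comparison gives $W_{ji}/W_{ii}\ge h_j=1-O(\varepsilon)$. This did not use $\sigma\ge\mu$, so it also holds with $i$ and $j$ exchanged.

For $j\notin S$, let $g$ be column $j$ of $W$ divided by $W_{jj}$. As $F'(u)u\ge Fu\ge0$, comparison gives $W_{ji}/W_{ii}\le u_j/\sigma$ and $u_jg\le u$. Comparison on $S$ then gives $u_jg\le u-d$. Consequently

$$\frac{W_{ij}W_{ji}}{W_{ii}W_{jj}}\le\frac{u_jg_i}\sigma\le1-\frac{d_i}\sigma<1-\frac1{2D}.$$

The set selected for $i$ in (3.1) is therefore $S$.

*(e) The trial with our $m$ is accepted.* The vector $z_S$ is flat, and $z_i=\sigma(\mu+O(\mu^{2D}))$ by (3.14). So $\mu^2/2\le z_i\le2\mu$ and $0\le z\le u$.

On $E$, $Fz$ equals the first order Taylor remainder of $P$ at $u_S$. It is nonnegative by (2.1), and $|(Fz)_E|_\ell\lesssim1$. Thus $d^E(z)\ge0$, and $[d^E(z)]\lesssim\varepsilon$ by (3.13). It follows that $z'_S$ is flat and $0\le z'\le z$.

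In the same way, $(Fz')_E$ is the Taylor remainder at $z_S$. So it is nonnegative, and $|(Fz')_E|_\ell\lesssim\varepsilon$. Now (3.12) gives

$$\ell_if_i(z')\ge q(\mu^2/2)^D-O(\mu^{3D})>0.$$

For $j\notin S$, (H1) gives $f_j(z')\ge f_j(u)\ge0$. Hence $z'$ is an upper point, with $z'_i=z_i\le2\mu$.

**LEMMA 3.4.** *If $u\le\mathbf 1$ is an upper point, then $\|\Phi_\mu u\|\le\sqrt\mu$.*

PROOF: Write $\hat y=(\hat x,w)$ with $\hat x\in\mathbb R^U$. By Lemma 3.3, and since $b_j<\delta$ off $I$, we have $\|w\|\le2\mu$. Put

$$B:=A_{UU},\qquad H:=B^{-1},\qquad P(x):=F_U(x,w)-Bx,\qquad\|x\|_*:=\|H|Bx|\|\ge\|x\|.$$

By (3.4), (3.2) and Lemma 3.2, $HR_U(\theta t\mathbf 1_U)\le2t\mathbf 1$ for $t=\mu^{-3}/\theta$. The polynomial $T\mapsto HR_U(T\mathbf 1_U)$ is thus $O(\mu^{-3})$ on $[0,\mu^{-3}]$. It vanishes to second order at $0$, so it is $O(\mu)$ at $T=1/\mu$. With this $T$, (3.3) and (2.2) give

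$$\|H|P(x)|\|\lesssim\mu(1+\|x\|\,\|x\|_*)\qquad\text{for }\|x\|\le1.\tag{3.15}$$

Since $B\hat x+P(\hat x)\ge0$, we have $|B\hat x|\le B\hat x+2|P(\hat x)|$. Thus $\|\hat x\|_*\le1+O(\mu)(1+\|\hat x\|_*)$, whence $\|\hat x\|_*\le2$. By (3.15), the polynomial map $HP$ and its derivative are $O(\mu)$ at $\hat x$ in the norm $\|\cdot\|_*$.

The vector $x':=\hat x-d^U(\hat y)_U$ satisfies

$$x'=HP'(\hat x)(\hat x-x')-HP(\hat x),$$

so $\|x'\|_*\lesssim\mu$. By Lemma 2.2, $0\le\Phi_\mu u\le(x',w)$, and the assertion follows for $\mu\le\mu_*$.

**THEOREM 3.5.** *For each $D$ there is a constant $c$ with the following property. Let $F$ have degree at most $D$ and satisfy (H1) and (H2), and let $k\ge1$. A sequence of Newton steps and steps (3.1), depending only on $n$, $D$ and $k$, leads from $y^0$ through decreasing upper points to a point $y$ with*

$$\|y-y^*\|_v\le2^{-2^k}\,\|y^0-y^*\|_v$$

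*for every $v>0$ such that $F'(y^*)v\ge0$. It takes at most $(2n)^ck$ operations.*

PROOF: Let $\mu_j:=2^{-2^j}$, computed by repeated squaring. Let $j_0$ be the least $j\ge0$ with $\mu_j\le\mu_*$, and put $r:=3D^2+2$. A *cycle* consists of:

1. $Kr2^{j_0+1}$ Newton steps;
2. $4r$ steps $\Phi_{\mu_j}$ for each of $j=0,1,\dots,k,k-1,\dots,0$, in this order;
3. $Kr2^{j_0+1}$ further Newton steps.

A cycle takes $O(k)$ operations.

Normalize $v$ so that $\|y^0-y^*\|_v=1$. The *precision* $p:=-\log_2\|y-y^*\|_v$ starts at $0$ and never decreases. The negative binary logarithms of the breakpoints divide $[0,2^k]$ into $O(1)$ intervals. It suffices to show, for each such interval $[p',p'']$, that a cycle starting with $p\ge p'$ ends with $p\ge p''$.

Replacing $Fu$ by $\lambda^{-1}F(\lambda u)$ divides the breakpoints by $\lambda$. With $\lambda=2^{-p}$, Lemma 3.4 shows that a step $\Phi_{\mu_j}$, $j\ge j_0$, increases $p$ by at least $2^{j-1}$ whenever

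$$p'+r2^j\le p\le p''-r2^j.$$

So $4r$ such steps, starting from $p\ge p'+r2^j$, reach precision at least

$$\min(p+r2^{j+1},\ p''-r2^j).\tag{3.16}$$

If $p''-p'\le r2^{j_0+1}$, the initial Newton steps suffice, by Theorem 2.4. Otherwise let $j_1$ be the largest integer with $r2^{j_1+1}\le p''-p'$; then $j_0\le j_1\le k$.

The initial Newton steps give $p\ge p'+r2^{j_0}$. By (3.16) and induction, the ascending part enters each level $j\in[j_0,j_1]$ with $p\ge p'+r2^j$. It leaves level $j_1$ with $p\ge p''-r2^{j_1}$. By (3.16) again, the descending part leaves each level $j=j_1-1,\dots,j_0$ with $p\ge p''-r2^j$. The final Newton steps give $p\ge p''$.

With $v=A^{-1}\mathbf 1$ we obtain, in particular,

$$\|y-y^*\|\le\|A\|\,\|A^{-1}\|\;2^{-2^k}\|y^0-y^*\|.$$

Singular Jacobians can also be admitted.

**COROLLARY 3.6.** *Let $F$ have degree at most $D$ and be order convex on $[0,1]^n$, with $F0\le0\le F\mathbf 1$. Suppose that $F'$ is a possibly singular M-matrix with $\|F'\|\le1$ on this cube. For $k\ge1$, and with $c$ depending only on $D$:*

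*(i) A point $y$ of the cube with $\|Fy\|\le2^{-2^k}$ can be found in $(2n)^ck$ operations.*

*(ii) $F$ has a least root in the cube. If the coefficients are rational, of at most $L\ge2$ bits, this root can be found to within $2^{-2^k}$ in $(2n)^c(k+\log L)$ operations.*

PROOF: For $0<\tau\le1$, the map $Fy+\tau y$ satisfies the hypotheses of Theorem 2.1. Let $y_\tau$ be its root and $A_\tau$ its Jacobian there. Since $\det A_\tau\ge\tau^n$ and $\|A_\tau\|\le2$, its condition number is at most $n(2/\tau)^n$. For $\tau=2^{-2^l}$, $l\ge1$, Theorem 3.5 therefore gives $\|y-y_\tau\|\le\tau$ in $O(l)$ operations. Then $\|Fy\|\le2\tau$, which proves (i).

By Lemma 2.2(iii), $y_\tau$ lies below every root of $F$. Its limit points as $\tau\to0$ are roots, so it converges to a least root. It is continuous in $\tau$, by uniqueness.

Let $s(\tau)$ be one of its coordinates. The graph of $s$ is defined by an existential formula with $n$ quantified variables. Quantifier elimination (See [2], Theorem 14.16) describes it by $2^{\mathrm{poly}(n)}$ integer polynomials of degree $2^{\mathrm{poly}(n)}$, with coefficients of $L2^{\mathrm{poly}(n)}$ bits. The product $\Psi(\tau,s)$ of the nonzero ones vanishes on the graph. After dividing by a power of $\tau$, we may assume $\Psi(0,\cdot)\not\equiv0$.

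Let $N$ be the degree of $\Psi$. We have $|\Psi(0,s(\tau))|\le\tau\Lambda$, with $\log\Lambda\le L2^{\mathrm{poly}(n)}$. If $\tau\Lambda<1$, the interval $s((0,\tau])$ is therefore covered by at most $N$ discs of radius $(\tau\Lambda)^{1/N}$, centred at the zeros of $\Psi(0,\cdot)$. Its length is at most $2N(\tau\Lambda)^{1/N}$. Taking $l=k+\lceil\log_2L\rceil+\mathrm{poly}(n)$ proves (ii).

**REMARK 3.7.** The linear dependence on $k$ is optimal already for $n=1$, as in [10]. Consider $y^2-a$ on $[\frac12,1]$, with $\frac14\le a\le1$, and an algorithm with $T$ operations and error at most $\epsilon$. On a set of values $s=\sqrt a$ of measure at least $3^{-T}/2$, its output is one rational function $p(s^2)/q(s^2)$, with $\deg p,\deg q\le2^T$.

Normalize so that the largest coefficient of $p(s^2)-sq(s^2)$ has modulus $1$. On that set, this polynomial has modulus at most $(2^T+1)\epsilon$. The Remez inequality then gives $\log(1/\epsilon)\le CT2^T$, with $C$ absolute. For $\epsilon=2^{-2^k}$, this forces $T\ge(1-o(1))k$.

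## 4. AN EXAMPLE

Let $n\ge3$, take indices modulo $n$, and define on $[0,1]^n$

$$f_i:=2y_i-y_{i-1}-y_{i+1}+\tfrac12(y_{i+1}-y_{i-1})^2+a_iy_i+c_iy_i^3-r_i,\tag{4.1}$$

where $a_i>0$, $c_i\ge0$ and $0\le r_i\le a_i+c_i$. This is a centred difference scheme for a viscous Hamilton–Jacobi equation with absorption.

Each $f_i$ is convex, and $F0\le0\le F\mathbf 1$. The entries $\partial_{i\pm1}f_i=-1\pm(y_{i+1}-y_{i-1})$ are nonpositive, and the row sums of $F'$ are $a_i+3c_iy_i^2>0$. Thus Theorem 2.1 applies, and we may take $v=\mathbf 1$. However, $\partial_{i+1}f_i$ decreases with $y_{i-1}$. So $F'$ is not isotone, and the comparison theorem of [1] does not apply.

Theorem 3.5 gives $\|y-y^*\|\le2^{-2^k}$ in $\mathrm{poly}(n)\,k$ operations, uniformly in all the $a_i$, $c_i$ and $r_i$.

For comparison, take $a_i=a:=2^{-2^{k+1}}$, $c_i=1$ and $r_i=0$, so that $y^*=0$. The Newton iterates starting at $\mathbf 1$ have the form $t\mathbf 1$, and one step replaces $t$ by

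$$\frac{2t^3}{a+3t^2}\ge\frac t2\qquad\text{as long as }t\ge2^{-2^k}.$$

A simplified Newton step uses a Jacobian from an earlier iterate, and is no longer than this one. Hence the Newton iteration, and the simplified iteration with any updating steplength, need at least $2^k$ steps to reach the same accuracy.

## REFERENCES

[1] ABDEL MASIH, S. and MILASZEWICZ, J.P., *Accelerating simplified monotone Newton iterations*, revised version (1994).

[2] BASU, S., POLLACK, R. and ROY, M.-F., *Algorithms in real algebraic geometry*, 2nd ed., Springer 2006.

[3] ESPARZA, J., KIEFER, S. and LUTTENBERGER, M., *Computing the least fixed point of positive polynomial systems*, SIAM J. Comput. 39, 2282-2335 (2010).

[4] ETESSAMI, K., STEWART, A. and YANNAKAKIS, M., *Polynomial time algorithms for multi-type branching processes and stochastic context-free grammars*, arXiv:1201.2374 (2012).

[5] FREIDLIN, M.I. and WENTZELL, A.D., *Random perturbations of dynamical systems*, Springer 1984.

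[6] GUO, C.-H. and LANCASTER, P., *Analysis and modification of Newton's method for algebraic Riccati equations*, Math. Comp. 67, 1089-1105 (1998).

[7] KELLEY, C.T. and SURESH, R., *A new acceleration method for Newton's method at singular points*, SIAM J. Numer. Anal. 20, 1001-1009 (1983).

[8] LEYKIN, A., VERSCHELDE, J. and ZHAO, A., *Newton's method with deflation for isolated singularities of polynomial systems*, Theoret. Comput. Sci. 359, 111-122 (2006).

[9] ORTEGA, J.M. and RHEINBOLDT, W.C., *Iterative solution of nonlinear equations in several variables*, Academic Press 1970.

[10] RENEGAR, J., *On the worst-case arithmetic complexity of approximating zeros of polynomials*, J. Complexity 3, 90-113 (1987).

[11] RENEGAR, J., *On the worst-case arithmetic complexity of approximating zeros of systems of polynomials*, SIAM J. Comput. 18, 350-370 (1989).

[12] STEWART, A., ETESSAMI, K. and YANNAKAKIS, M., *Upper bounds for Newton's method on monotone polynomial systems, and P-time model checking of probabilistic one-counter automata*, arXiv:1302.3741 (2013).

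[13] VAVASIS, S.A. and YE, Y., *A primal-dual interior point method whose running time depends only on the constraint matrix*, Math. Programming 74, 79-120 (1996).
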